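# Optimal rates for certifying that density modes merge

Claude

*Autonomous unpublished manuscript*

## Abstract

Mode estimators discard a candidate mode when it appears to be joined to a higher one. We ask when such a merge can be certified. For β-Hölder densities in dimension $d\ge2$, a bridge of fixed width must clear a level by order exactly $n^{-\beta/(2\beta+d)}$ to certify a connection at that level. More generally, we find the minimax margin, jointly in sample size, width and confidence, for certifying that a cycle of any dimension up to $d-2$ is filled in a level set. The lower bound rests on a second result: a self-similar random set of vanishing density can be hidden in a weak unknown background at a constant signal-to-noise ratio, however large the lattice.

## 1 Introduction

The multiple-mode estimator of Dasgupta and Kpotufe [1] descends through the level sets of a k-NN density estimate. It passes over a candidate mode if the candidate is connected, at a slightly lower level, to a mode already found. The guarantees of [1] are that retained modes are real, and that modes surrounded by a *wide* valley are retained. They do not say that a connection used to discard a candidate is real.

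Suppose, then, that two candidates are joined by a wide *bridge*: the density $f$ is at least $\lambda+\Delta$ within distance $r$ of a path between them. How large must $\Delta$ be before the sample certifies a connection at level $\lambda$?

For fixed $r$, three answers suggest themselves. The mean height of the bridge can be estimated to within $n^{-1/2}$. Excluding a thin flat cut across it requires $n^{-\beta/(2\beta+1)}$. A uniform confidence band requires $(\log n/n)^{\beta/(2\beta+d)}$. We show that the answer is $n^{-\beta/(2\beta+d)}$. The obstruction is a cut that is rough at every scale.

Section 2 states the rates and compares them with earlier work, and Section 3 gives the definitions. Section 4 shows how to hide a fractal in noise. Section 5 proves the matching bounds.

## 2 Overview of results and related work

### 2.1 Hiding a set in noise

Suppose a lattice of side $W$ carries standard Gaussian noise, and the mean is shifted by $\mu$ on an unknown set. In the plane, a path with known start is detectable once $\mu\gg(\log W)^{-1/2}$ [2]. Chatterjee and Zeitouni [3] extended this to crossing paths with unknown start. For $d\ge3$, a wall separating two opposite faces has at least $W^{d-1}$ sites, so the sum of squares detects it once $\mu\gg W^{(2-d)/4}$.

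These statements compare the set with a background known to be zero. Theorem 1 shows that, once the background may vary by any fixed fraction of $\mu$, the thresholds no longer tend to zero. The theorem covers fractal percolation [4, 5] with any retention probability below one, in every dimension.

The proof starts from moment matching, as used for nonsmooth functionals [6, 7]. Matching moments site by site is designed for independent sites, whereas the sites of a sparse wall are strongly dependent. The new step is a renormalization that contracts a norm interpolating between the visibility of a perturbation and the cost of producing it from the background. The norm is modeled on the real interpolation method [8].

### 2.2 Certifying merges

A path is a one-dimensional filling of a pair of points. We treat fillings of each dimension $1\le q\le d-1$; for instance, $q=2$ concerns the level at which a loop is spanned. With $\ell=\log(n/\delta)$, Theorems 2 and 3 show that the minimax margin at confidence $1-\delta$ has order

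$$
\Delta_q(r)=n^{-\beta/(2\beta+d)}+\left(\frac{\ell}{n\,r^{d-q}}\right)^{\beta/(2\beta+q)}. \tag{1}
$$

At $r\asymp(\ell/n)^{1/(2\beta+d)}$ this is the sup-norm rate. It improves until $r\asymp n^{-1/(2\beta+d)}\ell^{1/(d-q)}$, and further width gains nothing.

The closest work concerns cluster tree estimation and pruning [9, 10, 11], and confidence sets for cluster trees and persistence diagrams [12, 13]. These methods control the density error uniformly, which on a Hölder class gives the margin $(\log n/n)^{\beta/(2\beta+d)}$. Wang, Lu and Rinaldo [11] establish optimality of sup-norm rates for cluster trees when no width is prescribed. We know of no published sharp bound for wide bridges or for their higher-dimensional analogues.

Our procedure takes medians over connected groups of cells. It borrows from percolation-based detection [14, 15] and from area filters in image analysis [16]. Its analysis uses a discrete form of the Federer–Fleming deformation [17]. We assume that the smoothness parameters are known, and we do not optimize constants.

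## 3 Preliminaries

Let $\mathcal X=[0,1]^d$ with $d\ge2$. Fix $\beta>0$ and $L\ge2$, and let $\Sigma$ be the class of densities on $\mathcal X$ with β-Hölder norm at most $L$. We observe $n$ independent points from $f\in\Sigma$. Nothing is assumed about Hessians at the modes.

Distances are in the sup-norm, and $S^r$ is the closed $r$-neighborhood of $S$ in $\mathcal X$. Chains are singular chains mod 2, homology is reduced, and $|T|$ is the support of a chain $T$. Fix $1\le q\le d-1$ and a width $r$.

**Definition 1** (Filling levels). *For a $(q-1)$-cycle $a$, let*

$$
\lambda(a)=\sup\{\lambda: a\text{ bounds in }|a|^r\cup\{f\ge\lambda\}\},
$$

$$
\lambda^{w}(a)=\sup\{\lambda: a=\partial T\text{ for a chain }T\text{ with }f\ge\lambda\text{ on }|T|^r\}.
$$

When $a$ is a pair of candidate modes, $\lambda(a)$ is the level at which their $r$-neighborhoods merge, and $\lambda^w(a)$ is the height of the best wide bridge. Exempting these neighborhoods separates the question of a connection from that of the value of $f$ at its endpoints.

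**Definition 2** (Margin). *A procedure $\hat\lambda$ has margin $\Delta$ at confidence $1-\delta$ if, for every $f\in\Sigma$,*

$$
\mathbb P\big(\forall a:\ \hat\lambda(a)\le\lambda(a)\big)\ge1-\delta,
\qquad
\mathbb P\big(\forall a:\ \hat\lambda(a)\ge\lambda^w(a)-\Delta\big)\ge\tfrac12 .
$$

Since the bounds are simultaneous, the candidates may come from the same data, for instance from the procedure of [1].

In Section 5, constants $C,c>0$ depend only on $d,\beta,L$. We assume there that, for a sufficiently large constant $C_0$,

$$
0<\delta\le\tfrac1{10},\qquad C_0(\ell/n)^{1/(2\beta+d)}\le r\le\tfrac1{10}. \tag{2}
$$

## 4 Hiding a self-similar set

**Definition 3** (Self-similar random set). *Fix an integer $b\ge2$ and a law on subsets of the $b^d$ equal subcubes of a cube, under which each subcube is retained with probability $p\in(0,1)$. Apply this law to $\{0,\dots,b^g-1\}^d$, and repeat independently inside every retained subcube. The set $\mathcal C_g$ consists of the sites left after $g$ generations.*

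Given a field $\theta$, we observe independent variables with laws $P_{\theta_z}$, one at each site $z$. We assume

$$
\int\frac{dP_\theta}{dP_0}\frac{dP_{\theta'}}{dP_0}\,dP_0=e^{\mu^2\theta\theta'},\qquad \theta,\theta'\in[-1,1]. \tag{3}
$$

This holds for $\mathcal N(\mu\theta,1)$. It also holds for $\mathrm{Poisson}(\nu(1+D\theta))$ with $0<D<1$ and $\mu^2=\nu D^2$.

**Theorem 1.** *For each $\eta\in(0,1)$ there is $\mu_0=\mu_0(b,d,p,\eta)>0$ such that the following holds for all $\mu\le\mu_0$ and all $g$. There are random fields $\theta$ and $\theta^\star$ such that:*

1. *$|\theta_z|\le\eta$ at every site;*
2. *$\theta^\star=-1$ on a copy of $\mathcal C_g$, and $|\theta^\star_z|\le\eta$ elsewhere;*
3. *the two laws of the observations are within total variation distance $1/10$.*

*Moreover, this distance tends to zero as $g\to\infty$.*

For a given set of sites, let $\mathcal L$ be the set of *background laws*, that is, laws of the observations under random fields bounded by $\eta$. Background laws are closed under countable mixtures and under products. Write $\|\cdot\|$ for the total variation norm of a signed measure.

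**Definition 4.** *For $F\in\mathcal L$ and an integer $i\ge0$, let*

$$
\mathcal B_i(F)=\{w:\ F\pm w\in\mathcal L,\ \|w\|\le e^{-i}\}.
$$

*For $0<\kappa\le1$, let*

$$
[u]_{F,\kappa}=\inf\Big\{\sum_{i\ge0}\alpha_ie^{-\kappa i}:\ u=\sum_{i\ge0}\alpha_iw_i,\ \alpha_i\ge0,\ w_i\in\mathcal B_i(F)\Big\}.
$$

Each $\mathcal B_i(F)$ is symmetric and closed under countable convex combinations. Hence $[\cdot]_{F,\kappa}$ is absolutely homogeneous and countably subadditive. It dominates $\|\cdot\|$ and is nonincreasing in $\kappa$.

**Lemma 1.** *Fix $\kappa$, and let $F,F'\in\mathcal L$.*

*(i) $[u\otimes u']_{F\otimes F'}\le[u]_F[u']_{F'}$ and $[u\otimes F']_{F\otimes F'}\le[u]_F$.*

*(ii) If $F'=(F+H)/2$ with $H\in\mathcal L$, then $[u]_{F'}\le2[u]_F$.*

*Proof.* The measure $F\otimes F'\pm w\otimes w'$ is the average of $(F+w)\otimes(F'\pm w')$ and $(F-w)\otimes(F'\mp w')$. Thus $\mathcal B_i(F)\otimes\mathcal B_j(F')\subset\mathcal B_{i+j}(F\otimes F')$. Also $\mathcal B_i(F)\otimes F'\subset\mathcal B_i(F\otimes F')$. This gives (i). Part (ii) follows from $\frac12\mathcal B_i(F)\subset\mathcal B_i(F')$. □

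We first treat a single site.

**Lemma 2.** *Let $\pi$ be uniform on $[-\eta,\eta]$ and let $F=\int P_\theta\,d\pi$. For fixed $\eta$ and $\kappa$, we have $[P_{-1}-F]_{F,\kappa}\to0$ as $\mu\to0$, uniformly over families satisfying (3).*

*Proof.* Let $\sigma$ be a signed measure on $[-1,1]$ whose moments of order less than $j$ vanish. For $\mu\le1$, Cauchy–Schwarz and (3) give

$$
\Big\|\int P_\theta\,d\sigma\Big\|^2\le\sum_{i\ge j}\frac{\mu^{2i}}{i!}\Big(\int\theta^i d\sigma\Big)^2\le4\mu^{2j}\|\sigma\|^2. \tag{4}
$$

Let $\psi_j$ be the Legendre polynomials, and put

$$
w_j=\int\psi_j(\theta/\eta)P_\theta\,d\pi,\qquad a_j=(2j+1)\psi_j(-1/\eta).
$$

Since $|\psi_j|\le1$ on $[-1,1]$, we have $F\pm w_j\in\mathcal L$ for $j\ge1$. By (4), $\|w_j\|\le2\mu^j$. Since $|\psi_j(y)|\le(2|y|)^j$ for $|y|\ge1$, we have $|a_j|\le(6/\eta)^j$.

The measure $\delta_{-1}-\sum_{j\le J}a_j\psi_j(\cdot/\eta)\pi$ annihilates polynomials of degree at most $J$, and its norm is at most $3(6/\eta)^J$. For $\mu<\eta/6$, (4) therefore gives $P_{-1}-F=\sum_{j\ge1}a_jw_j$. Consequently

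$$
[P_{-1}-F]_{F,\kappa}\le e\sum_{j\ge1}(6/\eta)^j(2\mu^j)^\kappa\longrightarrow0.\qquad\square
$$

The next lemma is the main step. Planting an object in each of $N$ places with probability $p$ can make it $pN$ times more visible. However, the background can imitate the first-order effect in all $N$ places at once, with one shared random sign. The norm then changes by roughly $pN^\kappa$, which is small when $\kappa$ is small.

**Lemma 3** (Renormalization). *Let $N\ge2$, and let $S\subset\{1,\dots,N\}$ be a random set containing each index with probability $p$. Suppose $Q$ is a law, $F\in\mathcal L$, and $[Q-F]_{F,\kappa}<x\le1/(4N^2)$. Put*

$$
Q'=\mathbb E\bigotimes_{j=1}^N\big(F+\mathbf 1_{j\in S}(Q-F)\big).
$$

*For $\kappa<\kappa'\le1$ there is $F'\in\mathcal L$ such that, with an absolute constant $C_*$,*

$$
[Q'-F']_{F',\kappa'}\le C_*\left(\frac{pN^{\kappa'}}{(\kappa'-\kappa)^2}\,x+N^4x^2\right).
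$$

*Proof.* Write $u=Q-F=\sum\alpha_iw_i$ as in Definition 4, with $\sum\alpha_ie^{-\kappa i}\le x$. Let $G=F^{\otimes N}$. Let $w^I$ denote the product with $w$ in the positions of $I$ and $F$ elsewhere, and let $\Lambda(w)=\sum_jw^{\{j\}}$. By Lemma 1(i), whenever $[w]_{F,\kappa}\le y\le1/N$,

$$
\sum_{|I|\ge2}[w^I]_{G,\kappa}\le(1+y)^N-1-Ny\le(Ny)^2. \tag{5}
$$

Expanding the product gives $Q'=G+p\Lambda(u)+U$ with $[U]_{G,\kappa}\le(Nx)^2$.

Let $i_0$ be the least integer with $e^{-\kappa i_0}\le4Nx$. Since $4Nx\le1/N$, we have $i_0\ge\lceil\log N\rceil$. Also $\sum_{i<i_0}\alpha_i\le1/(4N)$. Hence, with

$$
V=p\sum_{i<i_0}\alpha_i\Lambda(w_i),
$$

the measure $G+4V$ is a convex combination of $G$ and the laws $G+w_i^{\{j\}}$. It therefore lies in $\mathcal L$.

For $i\ge i_0$, write

$$
(F\pm w_i)^{\otimes N}=G+E_i\pm O_i,
$$

where $E_i$ and $O_i$ sum $w_i^I$ over nonempty sets $I$ of even and odd size respectively. The weights $s_i=1/[4(i-i_0+1)(i-i_0+2)]$ sum to $1/4$. Define

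$$
F'=\tfrac12G+\tfrac14(G+4V)+\sum_{i\ge i_0}s_i(G+E_i)\in\mathcal L .
$$

Then $Q'-F'=p\sum_{i\ge i_0}\alpha_iO_i+Z$, where

$$
Z=U-p\sum_{i\ge i_0}\alpha_i\big(O_i-\Lambda(w_i)\big)-\sum_{i\ge i_0}s_iE_i .
$$

Apply (5) with $y=e^{-\kappa i}\le4Nx$. This gives

$$
[Z]_{G,\kappa}\le N^2x^2+4N^3x^2+4N^4x^2,
$$

so $[Z]_{F',\kappa'}\le18N^4x^2$ by Lemma 1(ii).

It remains to bound $O_i$. Replacing the component $G+E_i$ of $F'$ by $(F\pm w_i)^{\otimes N}$ shows that $F'\pm s_iO_i\in\mathcal L$. Telescoping the difference of these two product laws gives $\|O_i\|\le Ne^{-i}$. Thus $s_iO_i\in\mathcal B_{i-\lceil\log N\rceil}(F')$, and

$$
[O_i]_{F',\kappa'}\le4e\,(i+1)^2N^{\kappa'}e^{-\kappa'i}\le\frac{C_*N^{\kappa'}}{(\kappa'-\kappa)^2}\,e^{-\kappa i}.
$$

Multiply by $p\alpha_i$ and sum over $i\ge i_0$. □

*Proof of Theorem 1.* Put $B=b^d$ and write $p=B^{-\gamma}$. Group the generations, finest first, into stages indexed by $t=t_0,t_0+1,\dots$, where stage $t$ consists of $t$ generations. That stage selects among $N_t=B^t$ subcubes, retaining each with probability $N_t^{-\gamma}$. Set

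$$
\kappa_t=\min(1,\gamma/2)(1-1/t),\qquad x_t=N_t^{-5}.
$$

Suppose the laws entering stage $t$ satisfy $[Q_t-F_t]_{F_t,\kappa_t}<x_t$. Lemma 3 produces $Q_{t+1}$ and $F_{t+1}$ with

$$
[Q_{t+1}-F_{t+1}]_{F_{t+1},\kappa_{t+1}}\le C(\gamma)\big(t^4N_t^{-\gamma/2}+N_t^{-1}\big)x_t .
$$

For $t_0$ large, the right side is less than $B^{-5}x_t=x_{t+1}$ for all $t\ge t_0$. Fix such a $t_0$. Lemma 2 then gives $\mu_0$ for which the induction starts at $Q_{t_0}=P_{-1}$.

At every stage, retained subcubes receive independent copies of the previous planted field, and the others receive background fields. So $Q_t$ is the observation law of a field with property 2.

Finally, suppose the remaining generations do not fill stage $t$. Form $Q'$ from these generations and compare it with the corresponding power of $F_t$. By telescoping, the two laws differ in norm by at most $N_tx_t=N_t^{-4}$. This is below $1/10$ and tends to zero as $g\to\infty$. □

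## 5 Certifying merges and fillings

### 5.1 A procedure with optimal margin

Divide $\mathcal X$ into closed cubic *cells* of side $h$, where $1/h$ is an integer. Two cells are adjacent if they intersect. On cell $z$, let $\hat f_z$ be the projection density estimate onto polynomials of degree less than $\beta$; for $\beta\le1$ this is the histogram. Put $Y_z=\min_z\hat f_z$ and $y_z=\min_zf$.

For an integer $R\ge1$, set $m=R^{d-q}$ and $\rho=ARh$, where $A=A(d)\ge1$ comes from Lemma 5 below. We will ensure that $4\rho\le r$.

**Definition 5** (Blocks). *A block is a set of between $m$ and $2m$ cells, contained in $\{x\}^{4\rho}$ for some $x$, each of whose connected components has at least $R$ cells.*

Every $\{x\}^{4\rho}$ contains a cube of $R^d$ cells, and hence a block.

> For each block $K$, compute a median $\operatorname{med}(K)$ of $\{Y_z:z\in K\}$.
>
> Set $\underline f(x)=\min\{\operatorname{med}(K):K\subset\{x\}^{4\rho}\}-\epsilon$.
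>
> Return $\hat\lambda(a)=\sup\{\lambda:a\text{ bounds in }\{\underline f\ge\lambda\}\}$.

Figure 1: Certified filling levels. For $q=1$ these are the merge heights of $\underline f$.

**Theorem 2.** *Under (2), the parameters can be chosen so that, for every $f\in\Sigma$, with probability at least $1-\delta$,*

$$
\lambda^w(a)-C\Delta_q(r)\le\hat\lambda(a)\le\lambda(a)\qquad\text{for all }(q-1)\text{-cycles }a.
$$

*The number of blocks is polynomial in $n/\delta$.*

The proof combines a statistical lemma with a geometric one.

**Lemma 4.** *Let $s=nh^{2\beta+d}$ and $\epsilon=C_1h^\beta$, with $C_1$ large. There is $C_2\ge1$ such that, if $s\ge C_2$ and $sm\ge C_2\ell$, then with probability at least $1-\delta$ every block satisfies*

$$
\min_{z\in K}y_z-\epsilon\le\operatorname{med}(K)\le\max_{z\in K}y_z+\epsilon. \tag{6}
$$

*There are at most $h^{-d}e^{Cm}$ blocks.*

*Proof.* To specify a block, choose one of its cells, the list of component sizes, a root for each component, and the shapes of the components. There are at most $2^{2m}$ lists. Each of the at most $2m/R$ roots has at most $(17AR)^d$ positions. A given cell belongs to at most $(e3^d)^j$ connected sets of $j$ cells. Multiplying gives the count.

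Call $z$ *bad* if $|Y_z-y_z|>\epsilon$. The bias of $\hat f_z$ is at most $Ch^\beta$ uniformly on the cell. Take a bounded polynomial basis that is orthonormal for the uniform law on the cell. Each estimated coefficient is a sum of terms bounded by $C/(nh^d)$, with variance at most $C/(nh^d)$.

First let the sample size be Poisson with mean $n$. The cells are then independent, and Bernstein's inequality gives $\mathbb P(z\text{ is bad})\le Ce^{-cs}$. For $s\ge C_2$, the probability that some block has at least half its cells bad is at most

$$
h^{-d}e^{Cm}\,2^{2m}(Ce^{-cs})^{m/2}\le n\,e^{-csm/4}.
$$

Conditioning on sample size $n$ multiplies this by at most $e\sqrt n$, and the result is at most $\delta$ for $C_2$ large. Outside this event, every block has a good cell at or above its median and one at or below it. This gives (6). □

**Lemma 5** (Avoiding a sparse set). *There is $A=A(d)$ with the following property. Let $T$ be a $q$-chain with boundary $a$. Let $Z$ be a union of cells such that, for each $x\in|T|$, fewer than $m$ of these cells meet $\{x\}^{3\rho}$. Then $a$ bounds in $|a|^{3\rho}\cup(\mathcal X\setminus Z)$.*

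*Proof.* Subdivide $T$ until its simplices have diameter at most $\rho$. Take a grid in $\mathcal X$ with spacing between $\rho/2$ and $\rho$. For each grid point $v$, independently draw $\xi_v$ uniformly from $\{v\}^\rho$.

Move each vertex of $T$ to $\xi_v$, where $v$ is its nearest grid point, with ties broken by a fixed rule. Replace each simplex by the affine simplex on its moved vertices, and call the resulting chain $T'$. The straight-line homotopies are compatible with faces and move points by at most $3\rho$. Hence $a$ and $\partial T'$ are homologous in $|a|^{3\rho}$.

Consider one new simplex. It lies in $\{x\}^{3\rho}$ for any point $x$ of the original simplex. There is a fixed set of $C(\rho/h)^q$ barycentric coordinate vectors whose images are $h$-dense in it. Each image has density at most $C\rho^{-d}$, because some $\xi_v$ enters with weight at least $1/(q+1)$. The simplex therefore meets a given cell with probability at most $C(h/\rho)^{d-q}$. It meets $Z$ with probability at most

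$$
Cm(AR)^{-(d-q)}\le C/A .
$$

Index these events by the distinct tuples of grid points that occur. Such tuples have diameter at most $3\rho$, so each shares a point with at most $M=M(d)$ others. The Lovász local lemma [18] states that events of probability at most $1/(e(M+1))$, each mutually independent of all but $M$ others, can be avoided simultaneously. For $A$ large, some choice of $T'$ therefore misses $Z$. □

*Proof of Theorem 2.* Let

$$
h_*=n^{-1/(2\beta+d)}+\big(\ell/(nr^{d-q})\big)^{1/(2\beta+q)} .
$$

Choose $h\in[C_3h_*,2C_3h_*]$ and $R=\lceil(C_2\ell/s)^{1/(d-q)}\rceil$. For $C_3$ large, Lemma 4 applies, and $m\le C\ell$ gives polynomially many blocks. Moreover,

$$
Rh\le h+\big(C_2\ell/(nh^{2\beta+q})\big)^{1/(d-q)} .
$$

The last term is at most $r/(8A)$ for $C_3$ large. Since (2) gives $h_*\le2r/C_0$, so is $h$ for $C_0$ large. Thus $4\rho\le r$.

Assume (6). Then $\underline f(x)\ge\min_{\{x\}^r}f-2\epsilon$, so $\hat\lambda(a)\ge\lambda^w(a)-2\epsilon$. This is the first inequality.

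For the second, suppose $a=\partial T$ with $\underline f\ge\lambda$ on $|T|$. Let $Z_1,\dots,Z_J$ be the connected components of the union of cells with $y_z<\lambda$. We show that $a$ bounds in each set

$$
H_j=|a|^r\cup(\mathcal X\setminus Z_j).
$$

*Small components.* Suppose $Z_j$ has fewer than $R$ cells. Its bounding box has diameter at most $\rho$. If the box meets $|a|$, then $H_j=\mathcal X$. Otherwise $a$ lies in the complement of the box in $\mathcal X$, which is contractible or homotopy equivalent to $S^{d-1}$. Since $q-1\le d-2$, the cycle bounds there.

*Large components.* Suppose $Z_j$ has at least $R$ cells. Each of them lies in a connected subset of $Z_j$ with exactly $R$ cells. If $m$ cells of $Z_j$ met $\{x\}^{3\rho}$ for some $x\in|T|$, adding such subsets one at a time would produce a block inside $Z_j\cap\{x\}^{4\rho}$. By (6) we would have $\underline f(x)<\lambda$, a contradiction. So Lemma 5 applies, and $a$ bounds in $H_j$.

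The $Z_j$ are disjoint compact sets. Hence the relative interiors of $H_1\cap\dots\cap H_{j-1}$ and $H_j$ cover the contractible space $\mathcal X$. By Mayer–Vietoris, a cycle that bounds in both also bounds in their intersection. By induction, $a$ bounds in

$$
\bigcap_jH_j\subset|a|^r\cup\{f\ge\lambda\}.\qquad\square
$$

### 5.2 A matching lower bound

**Theorem 3.** *Under (2), no procedure has margin $c\Delta_q(r)$ at confidence $1-\delta$, for a sufficiently small $c>0$. This holds even if the procedure need only handle the single cycle*

$$
a=\partial\big([\tfrac14,\tfrac34]^q\times\{\tfrac12\}^{d-q}\big).
$$

We need a self-similar set that cuts every large filling. Take $b=2^{d+6}$ in Definition 3, and delete exactly one uniformly chosen subcube at each step. The result is a random Sierpiński carpet. We view sites as closed unit cubes and call the deleted cubes *holes*.

**Lemma 6.** *For every realization, each connected union of holes has diameter at most $b^g/32$.*

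*Proof.* We show by induction on $j<g$ that a path within holes of side at most $b^j$ has diameter less than $2^{d+1}b^j$. The case $j=g-1$ is the lemma.

If the claim fails at $j$, there is such a path of diameter exactly $2^{d+1}b^j<b^{j+1}$. It meets at most $2^d$ grid cubes of side $b^{j+1}$, and so at most $2^d$ holes of side $b^j$. By the induction hypothesis, each of its points is within $2^{d+1}b^{j-1}$ of one of these holes; for $j=0$ this is immediate. Each coordinate projection of the path is thus an interval covered by $2^d$ intervals of length $b^j(1+2^{d+2}/b)<2b^j$. This contradicts the value of the diameter. □

*Proof of Theorem 3.* We embed lattice fields in $\Sigma$ and then treat the two terms of (1) separately. By (2), we may take $n$ large and the meshes $h$ below small.

*Embedding.* Choose a smooth $\varphi\ge0$ vanishing outside $(-1,1)$, with $\sum_{i\in\mathbb Z}\varphi(t-i)=1$. For $h=1/(W-1)$ and $z\in\{0,\dots,W-1\}^d$, put $\varphi_z(x)=\prod_i\varphi(x_i/h-z_i)$. For a field $\theta$ with values in $[-1,1]$, define on $\mathcal X$

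$$
g_\theta=1+D\sum_z\theta_z\varphi_z,\qquad I_\theta=\int_{\mathcal X}g_\theta,\qquad f_\theta=g_\theta/I_\theta,\qquad D=c_0h^\beta .
$$

For $c_0$ small, $I_\theta\ge0.9$ and $f_\theta\in\Sigma$.

Let $N_z$ be independent Poisson counts with means $2nh^d(1+D\theta_z)$. They satisfy (3) with $\mu^2=2nh^dD^2$. Scatter $N_z$ points with density $\varphi_z/h^d$ and keep those in $\mathcal X$. This operation does not depend on $\theta$, and it yields a Poisson process of intensity $2ng_\theta$. With probability at least $0.9$ the process has at least $n$ points, and $n$ of them chosen at random form a sample from $f_\theta$.

Suppose a procedure has margin $D/2$. For a level $\tau$, let $\mathcal E$ be the event that this sample exists and $\hat\lambda(a)\ge\tau-D/2$. Then

$$
\lambda^w(a)\ge\tau\ \Rightarrow\ \mathbb P_\theta(\mathcal E)\ge0.45,
\qquad
\lambda(a)\le\tau-0.8D\ \Rightarrow\ \mathbb P_\theta(\mathcal E)\le\delta. \tag{7}
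$$

We also use the following fact. For $v\in(\frac14,\frac34)^q$, the cycle $a$ does not bound in the complement of the flat $\Pi_v=\{v\}\times[0,1]^{d-q}$. This follows by projecting onto the first $q$ coordinates.

*The first term.* Choose $W=b^g$ so that $h\asymp n^{-1/(2\beta+d)}$ and $\mu\le\mu_0$. Apply Theorem 1 to the carpet with $\eta=0.1$, and set $\tau=1-0.2D$.

Every background field gives

$$
f_\theta\ge\frac{1-0.1D}{1+0.1D}\ge\tau
$$

throughout $\mathcal X$. Hence $\lambda^w(a)\ge\tau$.

For a planted field, the carpet occupies a fraction $(1-b^{-d})^g$ of the sites. Since $g$ is large, $I_{\theta^\star}\ge1-0.2D$. Let $O$ be the union of the open cubes of radius $h$ around the points $hz$ with $z$ outside the carpet. Off $O$,

$$
f_{\theta^\star}\le\frac{1-D}{1-0.2D}\le1-0.8D .
$$

Two of these open cubes intersect only if their sites are adjacent. By Lemma 6, the components of $O$ have diameter at most $(W/32+2)h\le0.1$. The path components of $|a|^r\cup(O\cap\mathcal X)$ that meet $|a|$ therefore lie in $|a|^{0.2}$, which misses the central flat. It follows that

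$$
\lambda(a)\le1-0.8D<\tau-D/2 .
$$

On $\mathcal E$ the procedure thus reports more than $\lambda(a)$, so $\mathbb P_{\theta^\star}(\mathcal E)\le\delta\le0.1$. Under the background fields, (7) gives probability at least $0.45$. Averaging over the fields contradicts Theorem 1. Hence every achievable margin exceeds $D/2\asymp n^{-\beta/(2\beta+d)}$.

*The second term.* For a small constant $c_1$, choose $W$ so that

$$
\tfrac12c_1\le h\,\big(nr^{d-q}/\ell\big)^{1/(2\beta+q)}\le c_1 .
$$

By (2), $h\le(\ell/n)^{1/(2\beta+d)}\le r$.

Let $\theta^0_z=0$ if each of the last $d-q$ coordinates of $hz$ is within $r+h$ of $1/2$, and let $\theta^0_z=-1$ otherwise. The flat filling of $a$ shows that $\lambda^w(a)\ge\tau$, where now $\tau=1/I_{\theta^0}\ge1$.

There are $J\ge c/h$ points $v\in h\mathbb Z^q\cap[0.45,0.55]^q$. For each, obtain $\theta^v$ from $\theta^0$ by assigning $-1$ to every site on $\Pi_v$. Then $g_{\theta^v}=1-D$ on $\Pi_v$, and

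$$
I_{\theta^v}\ge I_{\theta^0}-Dh^q\ge(1-0.2D)I_{\theta^0}.
$$

Since $\Pi_v$ misses $|a|^r$, we get $\lambda(a)\le\tau(1-0.8D)\le\tau-0.8D$ under $\theta^v$.

The changes for different $v$ involve disjoint sets of sites, all of the same size $M\le C(r/h)^{d-q}$. Under $\theta^0$, the likelihood ratios $\mathcal R_v$ of the counts are therefore independent, with mean one and second moment $e^t$, where

$$
t=M\mu^2\le Cc_1^{2\beta+q}\ell .
$$

Likewise, $\mathcal R_v^{-1}$ has second moment $e^{t/(1-D)}\le e^{2t}$ under $\theta^v$. By (7) and Cauchy–Schwarz,

$$
0.35\le\mathbb E_{\theta^0}\Big|\frac1J\sum_v\mathcal R_v-1\Big|\le\sqrt{e^t/J},
\qquad 0.45^2\le\delta e^{2t}.
$$

Multiplying gives $e^{3t}\ge c/(h\delta)$. If $\delta\le1/n$, then $\log(1/\delta)\ge\ell/2$. Otherwise $\ell\le2\log n$, and $\log(1/h)\ge c\ell$. In either case $t\ge c\ell$, with $c$ independent of $c_1$. For small $c_1$ this is a contradiction. Every achievable margin therefore exceeds a constant multiple of the second term of (1) as well. □

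## References

[1] S. Dasgupta and S. Kpotufe. Optimal rates for k-NN density and mode estimation. *NIPS*, 2014.

[2] E. Arias-Castro, E. Candès, H. Helgason, and O. Zeitouni. Searching for a trail of evidence in a maze. *Annals of Statistics*, 2008.

[3] S. Chatterjee and O. Zeitouni. Thresholds for detecting an anomalous path from noisy environments. *Annals of Applied Probability*, 2018.

[4] J. T. Chayes, L. Chayes, and R. Durrett. Connectivity properties of Mandelbrot's percolation process. *Probability Theory and Related Fields*, 1988.

[5] J. T. Chayes, L. Chayes, E. Grannan, and G. Swindle. Phase transitions in Mandelbrot's percolation process in three dimensions. *Probability Theory and Related Fields*, 1991.

[6] O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 1999.

[7] T. T. Cai and M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 2011.

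[8] J. Bergh and J. Löfström. *Interpolation Spaces: An Introduction*. Springer, 1976.

[9] S. Kpotufe and U. von Luxburg. Pruning nearest neighbor cluster trees. *ICML*, 2011.

[10] K. Chaudhuri, S. Dasgupta, S. Kpotufe, and U. von Luxburg. Consistent procedures for cluster tree estimation and pruning. *IEEE Transactions on Information Theory*, 2014.

[11] D. Wang, X. Lu, and A. Rinaldo. DBSCAN: Optimal rates for density-based cluster estimation. *Journal of Machine Learning Research*, 2019.

[12] J. Kim, Y.-C. Chen, S. Balakrishnan, A. Rinaldo, and L. Wasserman. Statistical inference for cluster trees. *NIPS*, 2016.

[13] B. Fasy, F. Lecci, A. Rinaldo, L. Wasserman, S. Balakrishnan, and A. Singh. Confidence sets for persistence diagrams. *Annals of Statistics*, 2014.

[14] M. Langovoy and O. Wittich. Robust nonparametric detection of objects in noisy images. arXiv:1102.4811, 2011.

[15] E. Arias-Castro and G. Grimmett. Cluster detection in networks using percolation. *Bernoulli*, 2013.

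[16] L. Vincent. Morphological area openings and closings for grey-scale images. In *Shape in Picture*, Springer, 1994.

[17] H. Federer and W. Fleming. Normal and integral currents. *Annals of Mathematics*, 1960.

[18] N. Alon and J. Spencer. *The Probabilistic Method*, 4th edition. Wiley, 2016.
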